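# Optimal Estimation in Density-Ratio Models of Mutual Information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Least-squares mutual information (LSMI) fits a model to the ratio of a joint distribution to the product of its marginals. We ask what the best attainable accuracy is when this model is parametric. The answer differs from the two-sample case because the ratio constrains, and often determines, both marginals. For bounded smooth models with arbitrary unknown marginals, we give the information in closed form, with the canonical correlations in its denominators. When it is finite, we obtain the efficiency bound. When it is infinite, the rate $n^{-1/2}$ is not optimal, and we obtain the exact local minimax rate under misspecification as small as $(\log n)/n$. One analytic estimator attains both bounds. Under a rank condition, the optimal rate for the parameter, and the rate $n^{-1/2}$ for mutual information, are attainable without a single paired observation. Finally, in the linear Gaussian model with correlation $\rho>1/2$, parametric least-squares dimension reduction has a stable limit and converges only at the rate $n^{-(1-\rho)}$, up to a logarithm.

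**Keywords:** density ratio, mutual information, semiparametric efficiency, canonical correlation, dimension reduction.

## 1 Introduction

Suzuki and Sugiyama (2013) search for a sufficient subspace by maximizing an estimate of *squared-loss mutual information* (SMI). Their estimator, LSMI, models the ratio $p_{\mathrm{yz}}/(p_{\mathrm y}p_{\mathrm z})$ and leaves the three densities unspecified. For a correct parametric model they obtain the rate $n^{-1/2}$, which they regard as optimal.

For the ratio of two *separately sampled* distributions, optimality is well understood. Logistic regression is optimal for the parameter (Qin, 1998), and optimal estimators of divergences are known (Kanamori et al., 2012). More recent efficiency results include Zhang and Chen (2023) and Ma et al. (2026). In that setting the ratio imposes a single equation on the base distribution.

The ratio that defines mutual information imposes one equation at *every point* of each sample space. Odds-ratio models (Chen, 2007) avoid these equations by leaving two normalizing functions free, but a model for the ratio itself does not. The closest work on such models is that of Keziou and Regnault (2017), who derive limit laws for dual estimators and compare the resulting independence tests. We know of no efficiency bound for them.

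We therefore ask: *how accurately can one estimate in a parametric model for this ratio, and does LSMI reach that accuracy?* Table 1 summarizes the answer.

Table 1: Two kinds of parametric density-ratio models.

| | Two samples | Joint over marginals (this paper) |
|---|---|---|
| Constraints on base distributions | One | **Possibly infinitely many** |
| Information | Finite | **Possibly infinite** |
| Optimal rate | $n^{-1/2}$ | **Set by canonical correlations** |
| Optimal estimator | Logistic regression | **Eq. (10)** |

Our first contribution is a matching pair of bounds, for the parameter, for SMI and for ordinary mutual information (MI). We then evaluate the bounds and show when pairs are unnecessary. Last, we give two dimension reduction problems in which LSMI loses a power of $n$.

Several tools are borrowed. The canonical expansion is classical (Lancaster, 1958). Ridge regularization of infinitely many moment conditions is due to Carrasco and Florens (2000). Our variance function is a modulus in the sense of Donoho (1994). Armstrong and Kolesár (2021) use such a modulus for finitely many moment conditions misspecified at order $n^{-1/2}$.

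## 2 Optimal Estimation via Normalization Constraints

We first describe what a ratio model says about the marginals. We then turn this into an estimator and prove that it is optimal.

### 2.1 Density-Ratio Models

Let $P$ be the law of $(Y,Z)$ on a product of measurable spaces, with marginals $\mu,\nu$ and ratio $g=\mathrm dP/\mathrm d(\mu\otimes\nu)$. Almost everywhere,
$$\int g(y,z)\,\nu(\mathrm dz)=1,\qquad \int g(y,z)\,\mu(\mathrm dy)=1. \tag{1}$$
Put $I_f(P)=\iint f(g)\,\mathrm d\mu\,\mathrm d\nu$, where $f(r)=(r-1)^2/2$ for SMI and $f(r)=r\log r$ for MI. The symbols $\mathrm E$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $P$ and $L^2(P)$, and $|\cdot|$ is the Euclidean norm. Throughout Section 2 we assume the following.

**(A1)** The set $\Theta\subset\mathbb R^b$ is compact and convex. The model satisfies $1/M\le g_\theta\le M$ and has three continuous derivatives in $\theta$, all bounded by $M$.

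**(A2)** We have $g=g_{\theta^*}$ for exactly one $\theta^*$, which is interior. With $\ell=\nabla_\theta\log g_{\theta^*}$, the matrix $F=\mathrm E[\ell\ell^\top]$ is positive definite.

From $n$ i.i.d. pairs, LSMI maximizes
$$\widehat L(\theta)=\frac1n\sum_i g_\theta(y_i,z_i)-\frac1{2n^2}\sum_{i,j}g_\theta(y_i,z_j)^2-\frac12 \tag{2}$$
and reports the maximum as $\widehat{\mathrm{SMI}}$. The criterion is uniformly Lipschitz and converges pointwise, so its maximizer is consistent. It is then $\sqrt n$-consistent by Suzuki and Sugiyama (2013, Appendix B).

### 2.2 Constraints on the Marginals

Define a self-adjoint operator on $L^2(P)$ by
$$D\psi=\psi-\mathrm E[\psi|Y]-\mathrm E[\psi|Z]+\mathrm E\psi. \tag{3}$$
Let $T\beta(y)=\int(g(y,z)-1)\beta(z)\,\nu(\mathrm dz)$. The nonzero singular values $\rho_j$ of $T$ are the *canonical correlations*. Write $e_j^{\mathrm y},e_j^{\mathrm z}$ for the singular functions and $\mathcal A$ for the space of sums $\alpha(y)+\beta(z)$ of square-integrable functions.

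**Lemma 1.**

*(i) $D$ is the identity on $\mathcal A^\perp$, and $D(\alpha+\beta)=-T^*\alpha-T\beta$. The functions $e_j^{\mathrm y}\pm e_j^{\mathrm z}$ are eigenfunctions with eigenvalues $\mp\rho_j$, where $\rho_j<1$. On their orthogonal complement in $\mathcal A$, $D$ vanishes.*

*(ii) Let $\alpha,\beta$ be positive square-integrable probability densities relative to $\mu,\nu$. Then $g$ is the ratio of a law with marginals $\alpha\mu,\beta\nu$ if and only if $T^*\alpha=0$ and $T\beta=0$.*

Appendix A contains the proof. If $T$ and $T^*$ annihilate only constants, the ratio thus determines the whole joint law among those in (ii).

Replacing $P$ by $(1+\delta S)P$ changes $\log g$ by $\delta DS$ to first order. The scores compatible with the model therefore lie in
$$\mathcal T=\{S\in L^2(P): DS=t^\top\ell\text{ for some }t\in\mathbb R^b\}.$$
Put $a=\mathrm E[\ell|Y]$ and $c=\mathrm E[\ell|Z]$. Conditioning the equation $DS=t^\top\ell$ gives
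$$T\,\mathrm E[S|Z]=-t^\top a,\qquad T^*\mathrm E[S|Y]=-t^\top c. \tag{4}$$
Since $T$ is compact, a small change in $\theta$ can force a large change in the marginals. This is the source of the additional information.

### 2.3 Optimal Accuracy

#### 2.3.1 The Variance Function

Consider a target $\kappa=u^\top\theta^*+u_0I_f(P)$. Put $m(r)=rf'(r)-f(r)$ and
$$\Lambda\phi=\int\phi\,\mathrm d\nu+\int\phi\,\mathrm d\mu-\iint\phi\,\mathrm d\mu\,\mathrm d\nu,\qquad \varphi=f'(g)-\Lambda m(g)-I_f(P). \tag{5}$$
Thus $\varphi=g-\frac12\mathrm E[g|Y]-\frac12\mathrm E[g|Z]$ for SMI, and $\varphi=\log g-I_f(P)$ for MI. We assume that $u\ne0$ or $u_0\varphi\neq0$. For $\tau\ge0$, define
$$V(\tau)=\inf\big\{\|u_0\varphi+D\psi\|^2+\tau\|\psi\|^2:\ \psi\in L^2(P),\ \mathrm E[\psi\ell]=u\big\}. \tag{6}$$

Eq. (4) is ill-posed, so we require estimators to tolerate a small error $\epsilon_n$ in the model. Fix any sequence with
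$$\sqrt{\log n}/n\ll\epsilon_n\ll n^{-1/2},\qquad\text{and put}\quad \tau_n=n\epsilon_n^2,\quad r_n=\sqrt{V(\tau_n)/n}. \tag{7}$$

**Definition 1.** *A sequence $(P',\theta')=(P'_n,\theta'_n)$, with marginals $\mu',\nu'$ and ratio $g'$, is local if*

- *$|\theta'-\theta^*|$ and the Hellinger distance from $P'$ to $P$ are $O(n^{-1/2})$, and*
- *$\|g'-g_{\theta'}\|_{L^2(\mu'\otimes\nu')}=O(\epsilon_n)$.*

*Its target is $\kappa'=u^\top\theta'+u_0I_f(P')$.*

In particular, the constant sequence $(P,\theta^*)$ is local.

#### 2.3.2 An Analytic Estimator

Split the sample into blocks of sizes $k$, $k$ and $n-2k$, where $k=\lceil n(n\tau_n/\log n)^{-1/4}\rceil$. Let $\mathbb P_2,\mathbb P_3$ denote averages over the last two blocks.

From the first block, compute the LSMI estimate $\widetilde\theta$ and the empirical marginals $\widehat\mu,\widehat\nu$. Let $\widehat\Lambda$ be $\Lambda$ with these marginals. With $h_\theta=(\nabla_\theta\log g_\theta,\,f'(g_\theta))$, set
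$$\xi_\theta(y,z)=\begin{pmatrix}h_\theta-\widehat\Lambda(g_\theta h_\theta)\\ k^{-1/2}\big(1-g_\theta(y_i,z)\big)_{i\le k}\\ k^{-1/2}\big(1-g_\theta(y,z_i)\big)_{i\le k}\end{pmatrix},\qquad \zeta_\theta=f'(g_\theta)-\widehat\Lambda m(g_\theta). \tag{8}$$
The last $2k$ coordinates of $\xi_\theta$ test Eq. (1) at the sample points. Put $\widehat\Gamma=-\mathbb P_2\nabla_\theta\xi_{\widetilde\theta}$ and
$$\widehat w=\mathop{\rm argmin}_{\widehat\Gamma^\top w=u}\Big\{\mathrm{Var}_{\mathbb P_2}\big(u_0\zeta_{\widetilde\theta}+w^\top\xi_{\widetilde\theta}\big)+\tau_n|w|^2\Big\}. \tag{9}$$
Our estimator is
$$\widehat\kappa=u^\top\widetilde\theta+\mathbb P_3\big(u_0\zeta_{\widetilde\theta}+\widehat w^\top\xi_{\widetilde\theta}\big). \tag{10}$$
Beyond LSMI, it requires one linear system and no density estimation.

#### 2.3.3 Convergence Analysis

**Theorem 1.** *Assume (A1), (A2) and Eq. (7).*

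*(a) Along every local sequence, $\widehat\kappa-\kappa'=\mathcal O_p(r_n)$, and $\sqrt n(\widehat\kappa-\kappa')$ converges in law to $\mathcal N(0,V(0))$.*

*(b) No estimator has error $o_p(r_n)$ along every local sequence.*

*(c) Every estimator $\bar\kappa$ satisfies $\sup\limsup_n n\mathrm E_{P'}(\bar\kappa-\kappa')^2\ge V(0)$, where the supremum is over local sequences.*

The proof is in Appendix B. It remains to evaluate $V$. Let $a_j=\mathrm E[\ell e_j^{\mathrm y}]$, $c_j=\mathrm E[\ell e_j^{\mathrm z}]$, and
$$K_j=a_ja_j^\top+c_jc_j^\top-\rho_j(a_jc_j^\top+c_ja_j^\top).$$
Let $K_0$ be the Gram matrix of the projection of $\ell$ onto $\ker D$.

**Theorem 2.** *For the target $u^\top\theta^*$ and $\tau>0$, we have $V(\tau)=(1+\tau)\,u^\top J_\tau^{-1}u$, where*
$$J_\tau=F+\frac{K_0}\tau+\sum_{j\ge1}\frac{K_j}{\rho_j^2+\tau}. \tag{11}$$
*For the target $I_f(P)$, $V(0)$ is the squared norm of the projection of $\varphi$ onto $\mathcal T$.*

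Appendix C gives the proof. For a scalar parameter, $n^{-1/2}$ is therefore the optimal rate **if and only if**
$$K_0=0\quad\text{and}\quad\sum_j\frac{a_j^2+c_j^2}{\rho_j^2}<\infty.$$
Otherwise $\widehat\kappa$ converges strictly faster, in particular when the model is exactly correct.

#### 2.3.4 Comparison with LSMI

By the expansions of Suzuki and Sugiyama (2013, Eqs. 28–31), LSMI has influence function $u_0\varphi+D\psi$, with $\psi=u^\top\mathrm E[g\ell\ell^\top]^{-1}g\ell$. This is one feasible point in Eq. (6). By the first-order condition, LSMI is efficient exactly when this influence function lies in $\mathcal T$.

In particular, $\widehat{\mathrm{SMI}}$ has asymptotic variance $\|\varphi\|^2$ whatever the model, so it gains nothing at first order from a small model. It is efficient only if $D\varphi$ is a linear combination of the $b$ coordinates of $\ell$.

Using the true marginals in Eq. (2) does not repair this. For the parameter, it changes the variance from $\|D\psi\|^2$ to $\mathrm{Var}(\psi)$, which by Lemma 1 is never smaller. Related paradoxes appear in Henmi and Eguchi (2004) and Genest and Segers (2010).

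### 2.4 Estimation without Pairs

Eq. (1) involves only the marginals, which suggests that the pairing may be dispensable.

**Theorem 3.** *Suppose in addition that $G=\mathrm E[aa^\top+cc^\top]$ is positive definite, and that $g_\theta$ satisfies Eq. (1) only for $\theta=\theta^*$. From two independent samples of size $n$, one from each marginal, we can estimate*

- *$u^\top\theta'$ with error $\mathcal O_p(r_n)$ along every local sequence, and*
- *$I_f(P)$ with error $\mathcal O_p(n^{-1/2})$.*

The proof is in Appendix D. The hypotheses exclude models in which some direction of $\theta$ leaves both marginals fixed, such as copula models.

They do hold for the product-kernel model $g_\theta=\sum_l\theta_l\phi_l^{\mathrm y}(y)\phi_l^{\mathrm z}(z)$ of LSMI, provided that the $\phi_l^{\mathrm y}$ are linearly independent in $L^2(\mu)$ and each $\int\phi_l^{\mathrm z}\,\mathrm d\nu$ is positive. Indeed, $\int g_\theta\,\mathrm d\nu$ is then an injective linear function of $\theta$. Whenever such a model satisfies (A1) and (A2), *the marginals alone determine the mutual information*.

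## 3 Applications to Dimension Reduction

In this section the input $X$ plays the role of $Z$, and $\theta$ encodes the projection. Maximizing Eq. (2) is then least-squares dimension reduction (LSDR) with a parametric ratio model.

### 3.1 A Single-Index Model with Infinite Information

Let $X_1$ be uniform on $[0,1]$. Let $X_2$ be bounded and non-constant, with $\eta(X_1)=\mathrm E[X_2|X_1]$. Let $Y=X_1+\varepsilon$ modulo 1, where $\varepsilon$ is independent of $X$ with density $q_0$. On a small interval around $\theta^*=0$, consider
$$g_\theta(y,x)=q_\theta(y-x_1-\theta x_2).$$
Here the $q_\theta$ are positive densities on the circle, jointly $C^3$ in $\theta$ and the argument. Every $g_\theta$ is a true ratio, as one sees by replacing $X_1$ with $X_1-\theta X_2$. Suppose that the Fourier coefficients of $q_0$ satisfy $|\widehat q_j|\asymp|j|^{-\gamma}$ for $j\neq0$, with $\gamma>4$.

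The canonical correlations are the $|\widehat q_j|$, and we have $c=0$ and $a=-q_0'*\eta$. Also, $\ker D$ consists of functions of $X$, so $K_0=0$. Hence
$$J_\tau=F+\sum_{j\ne0}4\pi^2j^2|\widehat\eta_j|^2\,\frac{|\widehat q_j|^2}{|\widehat q_j|^2+\tau}.$$
For smooth periodic $\eta$, the information is $F+\int\eta'^2$, where $F$ is the Fisher information of the regression model.

Now let $\eta$ be a non-constant step function. Then $j^2|\widehat\eta_j|^2$ is bounded and has a positive Cesàro mean, so $J_\tau\asymp\tau^{-1/(2\gamma)}$. With $\epsilon_n=(\log n)/n$, the optimal rate for the direction is
$$r_n\asymp n^{-1/2}\big((\log n)^2/n\big)^{1/(4\gamma)}.$$
In this case $\ell$ is not in the range of $D$, since otherwise $J_\tau$ would be bounded. Thus $\mathcal T=\ker D$, which is orthogonal to $\varphi$ because $\varphi$ is a centered function of $\varepsilon$. So SMI is also estimated with error $o_p(n^{-1/2})$. LSMI has positive asymptotic variance for both targets.

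### 3.2 The Linear Gaussian Model

When the ratio is unbounded, LSMI can fail to reach even $n^{-1/2}$. Song and Ermon (2020) showed that variational estimators can have variance exponential in MI. For the squared loss, the rate itself changes at a fixed correlation.

Let $X\sim\mathcal N(0,I_d)$ with $d\ge2$, and let $Y=\rho X_1+\sqrt{1-\rho^2}\,\varepsilon$ with independent standard normal $\varepsilon$ and $0<\rho<1$. Take the correct model
$$g_\theta(y,x)=(1-|\theta|^2)^{-1/2}\exp\Big(\frac{y^2}2-\frac{(y-\theta^\top x)^2}{2(1-|\theta|^2)}\Big)$$
on a compact subset of the open unit ball with $\theta^*=(\rho,0,\dots,0)^\top$ in its interior. Let $\widehat\theta$ maximize Eq. (2). Its last $d-1$ coordinates $\widehat\theta_\perp$ measure the error in the subspace.

**Theorem 4.**

*(i) If $\rho<1/2$, then $\sqrt n\,\widehat\theta_\perp$ is asymptotically normal.*

*(ii) If $\rho=1/2$, then $\sqrt n(\log n)^{-3/4}\,\widehat\theta_\perp$ has a non-degenerate normal limit.*

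*(iii) If $\rho>1/2$, then*
$$\big(n/\sqrt{\log n}\big)^{1-\rho}\,\widehat\theta_\perp\qquad\text{and}\qquad n^{1-\rho}(\log n)^{\rho/2}\big(\widehat{\mathrm{SMI}}-\mathrm{SMI}\big)$$
*each converge to a non-degenerate stable law of index $1/\rho$.*

Appendix E contains the proof. Beyond $\rho=1/2$, a stronger signal gives a slower rate, although $n^{-1}\sum_iy_ix_i$ is always $\sqrt n$-consistent. Dataset (a) of Suzuki and Sugiyama (2013) has $\rho=2/\sqrt5$, which gives about $n^{-0.106}$. The theorem concerns their parametric estimator, not their cross-validated kernel implementation.

## 4 Conclusions

A parametric model for the ratio behind mutual information is also a model for the marginals. We determined the resulting optimal rate and variance and attained both without density estimation. Our lower bounds apply to estimators that tolerate the misspecification in Eq. (7). They do not exclude faster estimators that rely on the model being exact.

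## A Proof of Lemma 1

By (A1), the norms of $L^2(P)$ and $L^2(\mu\otimes\nu)$ are equivalent, so $\mathcal A$ is closed. The two formulas for $D$ follow from Eq. (3), and they give the eigenfunctions. Since $2(1-\rho_j)=\|e_j^{\mathrm y}-e_j^{\mathrm z}\|^2\ge2/M$, we have $\rho_j<1$.

Suppose that $\alpha+\beta$ is orthogonal to all these eigenfunctions. The coefficients $\alpha_j=\langle\alpha,e^{\mathrm y}_j\rangle$ and $\beta_j=\langle\beta,e^{\mathrm z}_j\rangle$ satisfy $\alpha_j+\rho_j\beta_j=\rho_j\alpha_j+\beta_j=0$. They therefore vanish, and $T^*\alpha=T\beta=0$.

For (ii), the marginals of $g\cdot(\alpha\mu\otimes\beta\nu)$ are $(1+T\beta)\alpha\mu$ and $(1+T^*\alpha)\beta\nu$. ■

## B Proof of Theorem 1

Constants $C$ may depend on $P$, the model and the target, but not on $n$ or $\tau$.

**Preliminaries.** Let $h=h_{\theta^*}$ and $\mathcal E=\mathrm{span}(h)+\mathcal A$, a closed subspace. By the open mapping theorem, every $\psi\in\mathcal E$ can be written as
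$$\psi=\lambda^\top h+\alpha+\beta,\qquad|\lambda|+\|\alpha\|+\|\beta\|\le C\|\psi\|. \tag{12}$$
Since $h$ and the kernel of $T$ are bounded, Lemma 1 gives
$$\|D\psi\|_\infty\le C\|\psi\|\qquad(\psi\in\mathcal E). \tag{13}$$

For $0<\tau\le1$, let $\psi_\tau$ minimize Eq. (6), and put $S_\tau=u_0\varphi+D\psi_\tau$, which has mean zero. The Lagrange condition, and its inner product with $\psi_\tau$, give
$$DS_\tau+\tau\psi_\tau=t_\tau^\top\ell,\qquad u^\top t_\tau+u_0\langle\varphi,S_\tau\rangle=V(\tau). \tag{14}$$
Modulo $\mathcal A$, the first equation reads $(1+\tau)\psi_\tau=t_\tau^\top\ell-u_0f'(g)$. Hence $\psi_\tau,S_\tau\in\mathcal E$.

We have $|u|\le C\|\psi_\tau\|$ and $\|u_0\varphi\|\le\|S_\tau\|+\|\psi_\tau\|$, so $\tau\le CV(\tau)$. Together with Eq. (14) and the positive definiteness of $F$, this yields
$$\|S_\tau\|+|t_\tau|+\sqrt\tau\,(1+\|\psi_\tau\|)\le C\sqrt{V(\tau)}. \tag{15}$$

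As $\tau\to0$, we have $V(\tau)\downarrow V(0)$ and $\tau\|\psi_\tau\|^2\le V(\tau)-V(0)\to0$. A weak limit point $(S_0,t_0)$ of $(S_\tau,t_\tau)$ therefore satisfies
$$DS_0=t_0^\top\ell,\qquad u^\top t_0+u_0\langle\varphi,S_0\rangle=V(0),\qquad\|S_0\|^2\le V(0). \tag{16}$$
These imply $\langle S_\tau,S_0\rangle=V(0)$. Consequently $\|S_\tau-S_0\|^2\le V(\tau)-V(0)\to0$, and $\|S_0\|^2=V(0)$.

Next, let $\bar\Lambda$ be $\Lambda$ built from any probability measures $\bar\mu,\bar\nu$. Put $R\phi=\iint\phi\,\mathrm d(\bar\mu-\mu')\,\mathrm d(\bar\nu-\nu')$. Expanding the product gives
$$P'\bar\Lambda\phi=\iint\phi\,\mathrm d\mu'\mathrm d\nu'-R\phi. \tag{17}$$
Both choices of $f$ satisfy $0\le f(r)-f(s)-f'(s)(r-s)\le C(r-s)^2$ for $r\ge0$ and $s\ge1/M$. Hence
$$P'\big[f'(g_\theta)-\bar\Lambda m(g_\theta)\big]=I_f(P')+R\,m(g_\theta)+O\big(\|g'-g_\theta\|^2_{L^2(\mu'\otimes\nu')}\big). \tag{18}$$

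From now on $\tau=\tau_n$, and we write $V,S,t,\psi$ for the quantities at $\tau_n$.

**Parts (b) and (c).** Fix $\omega\in\mathbb R$ and let $\delta=\omega/\sqrt{nV}$. By Eqs. (13) and (15), $\|\delta S\|_\infty=O((n\tau)^{-1/2})\to0$. We may therefore define
$$P'=(1+\delta S)P,\qquad\theta'=\theta^*+\delta t.$$
Then $\chi^2(P'\|P)\le\omega^2/n$ and $|\delta t|=O(n^{-1/2})$. With $s_{\mathrm y}=\mathrm E[S|Y]$ and $s_{\mathrm z}=\mathrm E[S|Z]$,
$$\frac{g'}g-1=\frac{\delta DS-\delta^2s_{\mathrm y}s_{\mathrm z}}{(1+\delta s_{\mathrm y})(1+\delta s_{\mathrm z})}.$$
Since $g\le M$, we have $\|s_{\mathrm y}s_{\mathrm z}\|\le C\|S\|^2$. By Eq. (13), $\|DS\|_\infty\le C\|S\|$. The right side is thus $\delta DS+O(1/n)$ in $L^2(P)$.

On the other hand, $g_{\theta'}/g-1=\delta t^\top\ell+O(1/n)$. By Eq. (14),
$$\|g'-g_{\theta'}\|=O(|\delta|\tau\|\psi\|+1/n)=O(\epsilon_n).$$
The density of $\mu'\otimes\nu'$ relative to $P$ is bounded, so the sequence is local.

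Eq. (18) with $(\bar\mu,\bar\nu,\theta)=(\mu,\nu,\theta^*)$ gives $I_f(P')=I_f(P)+\delta\langle\varphi,S\rangle+O(1/n)$. Since $r_n\ge\epsilon_n/C\gg1/n$, Eq. (14) now gives
$$\kappa'-\kappa=\delta V+O(1/n)=(\omega+o(1))\,r_n.$$
The $n$-sample laws have bounded $\chi^2$-divergence. An estimator equal to $\kappa+o_p(r_n)$ under $P$ is therefore equal to $\kappa+o_p(r_n)$ under $P'$. Taking $\omega=1$ proves (b).

If $V(0)>0$, then $S\to S_0$, and under $P$ the log-likelihood ratio is
$$\frac{\omega}{\sqrt{nV(0)}}\sum_iS_0(y_i,z_i)-\frac{\omega^2}2+o_p(1).$$
These experiments are locally asymptotically normal with unit information, and $\sqrt n(\kappa'-\kappa)\to\omega\sqrt{V(0)}$. The local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) bounds the normalized squared risk below by $V(0)$. This proves (c), which is trivial if $V(0)=0$.

**Part (a).** Our choice of $k$ ensures that $k=o(n)$, $k\tau/\log n\to\infty$ and $k\epsilon_n\to\infty$. The functions $\xi_\theta,\zeta_\theta$ and their first two $\theta$-derivatives are bounded in Euclidean norm, uniformly in $n$. Steps 1 and 2 are carried out under $P$.

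*Step 1: a good weight exists.* Let $\xi^0$ be $\xi_{\theta^*}$ with $\Lambda$ in place of $\widehat\Lambda$. Its first block is $Dh$. Let $\Gamma$ consist of the block $\mathrm E[h\ell^\top]$ followed by the rows $k^{-1/2}a(y_i)^\top$ and $k^{-1/2}c(z_i)^\top$. Variance bounds for bounded averages and the rate of $\widetilde\theta$ give
$$\|\xi_{\widetilde\theta}-\xi^0\|+\|\zeta_{\widetilde\theta}-\varphi-I_f(P)\|+|\widehat\Gamma-\Gamma|=\mathcal O_p(k^{-1/2}). \tag{19}$$

Decompose $\psi$ as in Eq. (12), and set
$$w^0=\big(\lambda,\ (k^{-1/2}\alpha(y_i))_{i\le k},\ (k^{-1/2}\beta(z_i))_{i\le k}\big).$$
Then $|w^0|=\mathcal O_p(\|\psi\|)$. Over the first block, $w^{0\top}\xi^0$ is an i.i.d. average with mean $\lambda^\top Dh-T^*\alpha-T\beta=D\psi$. Likewise $\Gamma^\top w^0$ is an i.i.d. average with mean $u$. Both deviate from their means by $\mathcal O_p(\|\psi\|/\sqrt k)$.

Since $\Gamma$ contains the block $F$, the least singular value of $\widehat\Gamma$ is bounded away from zero with probability tending to one. Hence some $w^1=w^0+\mathcal O_p(\|\psi\|/\sqrt k)$ satisfies $\widehat\Gamma^\top w^1=u$.

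Let $H(w)$ be the objective in Eq. (9) with $P$ in place of $\mathbb P_2$. By Eq. (15), $(1+\|\psi\|)/\sqrt k=o(\sqrt V)$. Therefore
$$H(w^1)\le\|S\|^2+o_p(V)+\mathcal O_p(\tau\|\psi\|^2). \tag{20}$$

*Step 2: the fitted weight is as good.* We use the following case of the matrix Bernstein inequality (Tropp, 2012). Suppose that $k$ i.i.d. vectors in $\mathbb R^N$ have squared norm at most $B\ge1$ and second-moment matrix of norm at most one. For $x\le1$, the empirical second-moment matrix then deviates by more than $x$ with probability at most $2Ne^{-kx^2/(CB)}$.

Condition on the first block. Let $\Xi=(\zeta_{\widetilde\theta},\xi_{\widetilde\theta})$ have covariance $\Sigma$. Apply the inequality to $(\Sigma+\tau I)^{-1/2}(\Xi-P\Xi)$, with $B=C/\tau$ and $N=O(n)$. The sample mean of these vectors is $\mathcal O_p((k\tau)^{-1/2})$.

It follows that the objective in Eq. (9) is $H(w)+o_p(1)(H(w)+\tau)$, uniformly in $w$. Thus $\widehat w$ also satisfies Eq. (20). Let $\chi$ be $u_0\zeta_{\widetilde\theta}+\widehat w^\top\xi_{\widetilde\theta}$ centered under $P$. We obtain
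$$\|\chi\|^2+\tau|\widehat w|^2=\mathcal O_p(V),\qquad\|\chi\|^2+\tau|\widehat w|^2\le V(0)+o_p(1). \tag{21}$$

By Eqs. (4) and (16), $\mathrm E[\xi^0S_0]=\Gamma t_0$ almost surely. Eq. (19) and $\widehat\Gamma^\top\widehat w=u$ then give $\langle\chi,S_0\rangle=V(0)+o_p(1)$. With Eq. (21), this yields
$$\|\chi-S_0\|^2+\tau|\widehat w|^2=o_p(1). \tag{22}$$

*Step 3: local sequences.* Since $k=o(n)$, the laws of the first two blocks under $P'$ and $P$ merge in total variation. Steps 1 and 2 thus remain valid under $P'$.

Take $(\bar\mu,\bar\nu)=(\widehat\mu,\widehat\nu)$. For bounded non-random $\phi$, $R\phi$ is a degenerate V-statistic of order two, so it is $\mathcal O_p(1/k)$. By Eq. (17), the first block of $P'\xi_{\theta'}$ is $\mathcal O_p(\epsilon_n+1/k)$. The other blocks have mean squared norm $O(\epsilon_n^2)$, because
$$1-\int g_{\theta'}\,\mathrm d\nu'=\int(g'-g_{\theta'})\,\mathrm d\nu'\qquad\mu'\text{-almost everywhere},$$
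and symmetrically in the other variable.

Moreover, $\widehat\Gamma+P'\nabla_\theta\xi_{\widetilde\theta}$ and $\widetilde\theta-\theta'$ are $\mathcal O_p(k^{-1/2})$. Taylor's theorem gives
$$P'\xi_{\widetilde\theta}=-\widehat\Gamma(\widetilde\theta-\theta')+\mathcal O_p(\epsilon_n).$$
Expanding $R\,m(g_{\widetilde\theta})$ around $\theta'$ in Eq. (18) similarly gives $P'\zeta_{\widetilde\theta}=I_f(P')+\mathcal O_p(1/k)$. Hence
$$\widehat\kappa-\kappa'=(\mathbb P_3-P')\chi+\mathcal O_p\big((1+|\widehat w|)\sqrt{\tau/n}\big).$$
The remainder is $\mathcal O_p(r_n)$ by Eq. (21), and $o_p(n^{-1/2})$ by Eq. (22).

Finally, $\|\chi\|_\infty\le C(1+|\widehat w|)=o_p(\sqrt{nV})$. By the Hellinger bound, the standard deviation of $\chi$ under $P'$ is
$$\|\chi\|+O(\|\chi\|_\infty/\sqrt n)=\|\chi\|+o_p(\sqrt V).$$
Conditionally on the first two blocks, Chebyshev's inequality gives the rate and Lindeberg's theorem gives the limit law. ■

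## C Proof of Theorem 2

For $u_0=0$, Eq. (6) minimizes $\langle\psi,(D^2+\tau)\psi\rangle$ under linear constraints. Its value is
$$u^\top\big\langle\ell,(D^2+\tau)^{-1}\ell^\top\big\rangle^{-1}u.$$
The functions $(e_j^{\mathrm y}\pm e_j^{\mathrm z})/\sqrt{2(1\pm\rho_j)}$ are orthonormal. The projection of $\ell$ onto the $j$-th pair has Gram matrix $K_j/(1-\rho_j^2)$. Eq. (11) now follows from Lemma 1 and the identity
$$\frac{1+\tau}{\rho^2+\tau}=1+\frac{1-\rho^2}{\rho^2+\tau},$$
applied with $\rho=1$, $\rho=0$ and $\rho=\rho_j$.

For $u=0$ and $u_0=1$, $V(0)$ is the squared distance from $\varphi$ to $\{D\psi:\psi\perp\ell\}$. The orthogonal complement of this space is $\mathcal T$. ■

## D Proof of Theorem 3

Pair the two samples by index, so that the data are i.i.d. from the product of the marginals.

For a pilot estimate based on $k$ points, minimize the norm of
$$\Delta(\theta)=\Big(1-\int g_\theta\,\mathrm d\widehat\nu,\ 1-\int g_\theta\,\mathrm d\widehat\mu\Big)\in L^2(\widehat\mu)\oplus L^2(\widehat\nu).$$
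This norm is uniformly Lipschitz in $\theta$, and its pointwise limit vanishes only at $\theta^*$. The minimizer $\widetilde\theta$ is therefore consistent.

The norm of $\Delta(\theta^*)$ is $\mathcal O_p(k^{-1/2})$, and hence so is that of $\Delta(\widetilde\theta)-\Delta(\theta^*)$. The Gram matrix of $\nabla\Delta(\theta^*)$ tends to $G$, and the second derivatives are bounded. Thus $\widetilde\theta-\theta^*=\mathcal O_p(k^{-1/2})$. With $k=n$, the statistic $\iint f(g_{\widetilde\theta})\,\mathrm d\widehat\mu\,\mathrm d\widehat\nu$ proves the claim for $I_f$.

For the parameter, use Eq. (10) with this pilot, with $u_0=0$, and with the first block of $\xi_\theta$ deleted. The means of the remaining coordinates depend only on the marginals. Variances under $P$ and $\mu\otimes\nu$ are comparable by (A1).

By Eq. (14), $\psi_\tau-\lambda^\top\ell\in\mathcal A$ for $\lambda=t_\tau/(1+\tau)$, and $|\lambda|\le C\sqrt V$. Put
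$$\psi^\circ=\psi_\tau-\lambda^\top\ell+\lambda^\top FG^{-1}(a+c)\in\mathcal A.$$
Then $\mathrm E[\psi^\circ\ell]=u$ and $\|D\psi^\circ\|^2+\tau\|\psi^\circ\|^2\le CV$.

Run Step 1 of Appendix B with $\psi^\circ$, using $\Gamma^\top\Gamma\to G$ to bound the least singular value. Step 2 then gives the first bound in Eq. (21). This is all that Step 3 needs for the rate. ■

## E Proof of Theorem 4

Let $Q=\mu\otimes\nu$. Let $\mathbb P_n$ and $\mathbb Q_n$ denote the single and double averages in Eq. (2). Mehler's formula gives $Q(g_\theta g_{\theta'})=(1-\theta^\top\theta')^{-1}$, so the population criterion is
$$L(\theta)=(1-\theta^\top\theta^*)^{-1}-\tfrac12(1-|\theta|^2)^{-1}-\tfrac12.$$
It has its unique maximum at $\theta^*$, since $L(\theta^*)-L(\theta)=\frac12Q(g_\theta-g)^2$. The matrix $A=-\nabla^2L(\theta^*)$ is diagonal and positive, and its last $d-1$ entries equal $(1-\rho^2)^{-2}$.

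Each derivative of $g_\theta$ is $g_\theta$ times a polynomial. Convergence of a Gaussian integral is an open condition, so all terms have integrable envelopes locally in $\theta$. The diagonal of $\mathbb Q_n$ is negligible, because $n^{-2}\sum_iB_i^2\to0$ for integrable i.i.d. $B_i$. Uniform laws of large numbers therefore make $\widehat\theta$ consistent and the third derivatives of $\widehat L$ bounded in probability.

**The double average.** Under $P$, the variables $U_\pm=(Y\pm X_1)/\sqrt{2(1\pm\rho)}$ are independent standard normals, and
$$g=(1-\rho^2)^{-1/2}e^{\rho(U_+^2-U_-^2)/2}.$$
For any polynomial $\pi$, Gaussian integration shows the following.

- We have $g\pi\in L^p(P)$ for $p<1/\rho$.
- We have $g^2\pi\in L^p(Q)$ for $p<(1+\rho)/(2\rho)$.
- The integral $\int g^2\pi\,\mathrm d\mu$ is a polynomial times $e^{\rho^2x_1^2/(1+\rho^2)}$. It lies in $L^p$ for $p<(1+\rho^2)/(2\rho^2)$, and so does $\int g^2\pi\,\mathrm d\nu$.

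For martingale differences and $1\le p\le2$, we have $\mathrm E|\sum_iM_i|^p\le2\sum_i\mathrm E|M_i|^p$ (von Bahr & Esseen, 1965). Put $\bar\rho=\max(\rho,1/2)$, and call a term *negligible* if it is $\mathcal O_p(n^{\bar\rho-1-\delta})$ for some $\delta>0$. Consider the Hoeffding decomposition of $(\mathbb Q_n-Q)(g^2\pi)$.

- The diagonal is $\mathcal O_p(n^{2\bar\rho-2+\delta})$ for every $\delta>0$, so it is negligible.
- The degenerate part is $\mathcal O_p(n^{2/p-2})$, by two applications of the inequality. It is negligible because we can choose $p\le2$ with $2/(1+\bar\rho)<p<(1+\rho)/(2\rho)$.
- The linear part is negligible if $\rho>1/2$, because $(1+\rho^2)/(2\rho^2)>1/\rho$. If $\rho\le1/2$, it is an i.i.d. average with finite variance.

Thus the first two derivatives of $\widehat L-L$ at $\theta^*$ are $\mathcal O_p(n^{\bar\rho-1+\delta})$ for every $\delta>0$. By Taylor's theorem, up to negligible terms,
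$$\widehat\theta-\theta^*=A^{-1}\nabla\widehat L(\theta^*),\qquad\widehat{\mathrm{SMI}}=\widehat L(\theta^*).$$
For $\rho<1/2$, the central limit theorem proves (i).

**The single average.** Let $\rho\ge1/2$. The leading term of $\widehat\theta_\perp$ is $n^{-1}\sum_i\Omega_ix_{\perp,i}$, where
$$\Omega=(1-\rho^2)(Y-\rho X_1)\,g=(C_+U_++C_-U_-)\,e^{\rho(U_+^2-U_-^2)/2},\qquad C_\pm>0.$$
Apply the Gaussian tail expansion conditionally on $U_-$. The bounds $|\Omega|\le C(1+|U_+|)e^{\rho U_+^2/2}$ and $g\le Ce^{\rho U_+^2/2}$ justify dominated convergence. As $x\to\infty$, we get
$$P(|\Omega|>x)\sim C_1x^{-1/\rho}(\log x)^{(1-\rho)/(2\rho)},\qquad P(g>x)\sim C_2x^{-1/\rho}(\log x)^{-1/2},$$
with $C_1,C_2>0$. Since $X_\perp$ is independent of $\Omega$, the sum $\sum_i\Omega_ix_{\perp,i}$ is distributed as $(\sum_i\Omega_i^2)^{1/2}$ times an independent standard normal vector.

We now use the classical limit theorems for regularly varying tails (Feller, 1971). If $\rho=1/2$, then $\sum_i\Omega_i^2/(n(\log n)^{3/2})$ tends in probability to a positive constant. This proves (ii).

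If $\rho>1/2$, then $\sum_i\Omega_i^2/(n^{2\rho}(\log n)^{1-\rho})$ tends to a positive stable variable of index $1/(2\rho)$. Its square root times an independent normal vector is isotropic stable of index $1/\rho$. The leading term of $\widehat{\mathrm{SMI}}-\mathrm{SMI}$ is $(\mathbb P_n-P)g$, and the tail of $g$ gives its stable limit with the stated normalization. ■
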